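# Tensor Ranks of Stable Linear Fluid-structure Interaction Discretizations With Many Materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with $p$ materials, each sampled at $m$ parameter values, has $m^p$ solutions. Whether they fit into a tensor format depends on the ranks that separate one group of material parameters from the others. We bound these ranks for uniformly stable stationary linear problems with bounded data in $d\ge2$ dimensions, such as the Stokes–Lamé system, either undiscretized or on uniformly refined meshes. Let two groups of materials lie on opposite sides of a regular surface, at distance at least $\delta\in[0,1]$ from it. Then every normalized linear output is approximated to accuracy $e^{-L}$, uniformly in the parameters, with rank $\exp(C\min\{L,(L/\delta)^{1-1/d}\})$. The constant depends neither on the number of parameters nor on the mesh size. Scalar diffusion attains this bound, up to the value of $C$, for all $\delta\le1/8$ and all large $L$. As a consequence, let the materials occupy cells obtained by recursive bisection of a bounded domain, with boundedly many affine parameters per cell. Then a truncated iteration computes all $m^p$ solutions to root mean square accuracy $\epsilon$ with ranks polynomial in $p$ and $1/\epsilon$.

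## 1. Introduction

Weinhandl, Benner and Richter [21] study discretized fluid-structure interaction problems of the form
$$\Big(A_0+\sum_j y_jA_j\Big)x(y)=b,$$
where $y$ consists of a shear modulus, a first Lamé parameter and a fluid density. They collect the solutions for all parameter combinations in a matrix and approximate it with low rank. To justify this they invoke Theorem 3.6 of Kressner and Tobler [11], which gives superalgebraic decay in the rank. They point out that its constant can be very large.

Now let the model contain $p$ materials, each with its own parameters. With $m$ samples per material, the matrix has $m^p$ columns, and even its low-rank factors cannot be stored. One has to pass to a hierarchical Tucker or tensor train format. These require approximations
$$x(y,z)\approx\sum_{k=1}^r\phi_k(y)\,v_k(z)$$
that separate a group $y$ of parameters from the remaining ones $z$. The question is how large $r$ must be when both groups are large and all materials are equally important.

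Write $L=\log(1/\epsilon)$. Truncated power series need $\binom{Cp+CL}{Cp}$ terms, see Section 3 of [1]. The iterative argument of [12] multiplies the rank in each step by a factor that grows with $p$ here. Bounds independent of $p$ are known when the influence of the parameters decays [8]. The results of [1, 7] separate the space variable from all parameters together. Hierarchical formats are compared with sparse expansions in [2], and ranks of outputs are studied numerically in [4]. We know of no earlier bound for equally important materials in $d\ge2$ dimensions that is independent of their number.

We consider uniformly stable problems in which the two groups lie on opposite sides of a regular surface, at distance at least $\delta$ from it. For linear outputs, the worst-case rank satisfies
$$\log r\asymp\min\big\{L,\ (L/\delta)^{1-1/d}\big\}\qquad(0\le\delta\le\tfrac18,\ L\text{ large}).\tag{1.1}$$
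The upper bound, Theorem 4.4, allows non-symmetric saddle point problems and arbitrarily many parameters. It holds on uniformly refined meshes at every accuracy, also below the discretization error. The lower bound, Theorem 5.1, is proved for scalar diffusion. In the worst case, superalgebraic decay is therefore uniform in the number of parameters exactly when there is a gap.

Several known ideas enter the proofs.

- Lemma 4.1 uses the matrix compression of adaptive wavelet methods [6].
- Lemma 4.2 is an off-diagonal estimate of the kind proved in [5, 9]. It uses the determinant argument of Li [13].
- Lemma 4.3 writes a resolvent as a quotient of determinants and counts occupation numbers. Both devices come from physics [17, 18]. Off-diagonal singular values are used in [20] to bound tensor ranks of Gaussian densities.

Sections 2 and 3 describe the problem and its discretization. The upper bound is derived in Section 4 and the lower bound in Section 5. Section 6 treats the full solution tensor and a truncated iteration.

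## 2. The Stationary Linear Fluid-structure Interaction Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, consist of a fluid part $\Omega_f$ and a solid part $\Omega_s$. In the model of [21], the velocity $v$, the deformation $u$ and the pressure $p_f$ satisfy
$$\begin{aligned}
\langle\nabla\cdot v,\xi\rangle_{\Omega_f}&=0,\\
\langle\mu_s(\nabla u+\nabla u^T)+\lambda_s(\nabla\cdot u)I,\nabla\varphi\rangle_{\Omega_s}+\langle\nu_f\rho_f(\nabla v+\nabla v^T)-p_fI,\nabla\varphi\rangle_{\Omega_f}&=0,\\
\langle\nabla u,\nabla\chi\rangle_{\Omega_f}&=0
\end{aligned}\tag{2.1}$$
for all test functions $\xi,\varphi,\chi$. We allow the material coefficients to be bounded measurable functions.

Write $v=v_{\rm in}+v_0$, where $v_{\rm in}$ is a Lipschitz extension of the Dirichlet data. Extend all fields by zero and put $U=(\nabla v_0,v_0,\nabla u,u,p_f)$ and $W=(\nabla\varphi,\varphi,\nabla\chi,\chi,\xi)$. Then (2.1) takes the form
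$$U\in\mathcal V,\qquad\langle AU-f,W\rangle=0\quad\text{for all }W\in\mathcal W.\tag{2.2}$$
Here $\mathcal V$ and $\mathcal W$ are closed subspaces of $H=L^2(\Omega)^K$ that do not depend on the parameters. The matrix $A(x)$ and the vector $f(x)$ depend only on the material at $x$. Diffusion, elasticity and Stokes problems have the same form. From now on only (2.2) is used.

**Definition 2.1 (Uniform Stability).** A family of problems (2.2) is *uniformly stable* with constant $C_0$ if every member has the following properties. The norms $\|A\|_{L^\infty}$, $\|f\|_{L^\infty}$ and $\|f\|_{L^2}$ are at most $C_0$. For every $g\in H$ in place of $f$ there is a unique solution $\mathcal Sg$, and $\|\mathcal S\|\le C_0$.

We assume uniform stability throughout. Problem (2.1) is block triangular, with a Stokes, a Lamé and a Laplace block. Its stability rests on Korn's inequality and the inf-sup condition. It involves upper and lower bounds for the coefficients, but not the number of materials.

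## 3. Parameter-dependent Discretization

### 3.1. Multilevel Spaces

**Definition 3.1 (Multilevel Space).** A closed subspace $\mathcal V\subset H$ is a *multilevel space* if it contains a countable family $(\psi_\lambda)$ with the following properties. Each index has a level $|\lambda|\in\mathbb N_0$ and a closed ball $B_\lambda$ of radius $C_02^{-|\lambda|}$ that meets $\Omega$.

- **(M1)** A ball of radius $2^{-j}$ contains the centers of at most $C_0$ balls of level $j$.
- **(M2)** $\psi_\lambda$ vanishes outside $B_\lambda$, and $|\psi_\lambda|\le C_02^{d|\lambda|/2}$.
- **(M3)** The map $\Psi:\ell^2\to\mathcal V$, $\Psi x=\sum x_\lambda\psi_\lambda$, has a linear right inverse $\Theta$, and $\|\Psi\|,\|\Theta\|\le C_0$. If $U$ vanishes on $B_\lambda$, then $(\Theta U)_\lambda=0$.

**Remark 3.2 (Finite Elements).** Refine a fixed mesh of a Lipschitz polyhedron uniformly. Let $V_j$ be the $P_1$ or $Q_1$ space of level $j$, with Dirichlet conditions on a union of coarse faces. The classical multilevel estimates [16] read
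$$\Big\|\sum_jv_j\Big\|_{H^1}^2\le C\sum_j4^j\|v_j\|_{L^2}^2,\qquad\sum_j4^j\operatorname{dist}_{L^2}(v,V_j)^2\le C\|v\|_{H^1}^2$$
for $v_j\in V_j$ and for $v\in H^1$ satisfying the Dirichlet conditions.

Let $I_j$ be the local, $L^2$-bounded projection onto $V_j$ given by elementwise dual functions, and $I_{-1}=0$. Expand $(I_j-I_{j-1})v$ in the hat functions of level $j$, scaled by $2^{j(d/2-1)}$. This gives (M1)–(M3) for $\{(\nabla v,v):v\in V_J\}$, uniformly in $J\le\infty$.

For the pressure, use the nodal basis of the finest level, or a Haar basis if $J=\infty$. Pressure stabilization is covered by appending $h\nabla p_f$, or its local fluctuation, to $U$, and likewise for $W$. Products of multilevel spaces are again multilevel spaces.

We assume that $\mathcal V$ and $\mathcal W$ are multilevel spaces, and we mark the objects belonging to $\mathcal W$ with a tilde. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $C_0$. Stability and (M3) give
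$$\|U\|\le C\|\tilde\Psi^*AU\|\qquad\text{for all }U\in\mathcal V.\tag{3.1}$$

### 3.2. Cuts and Ranks

**Definition 3.3 (Cut).** Let the family be indexed by $(y,z)\in Y\times Z$, where $Y$ and $Z$ are arbitrary sets. A *cut with gap* $\delta\in[0,1]$ consists of a measurable partition $\Omega=\Omega_1\cup\Omega_2$ and a compact set $\Gamma$ with the following properties.

1. Every segment from $\Omega_1$ to $\Omega_2$ meets $\Gamma$.
2. $\Gamma$ is covered by $C_0$ unit balls. For $0<r\le r'\le1$, its part in any ball of radius $r'$ is covered by $C_0(r'/r)^{d-1}$ balls of radius $r$.
3. The data $A$ and $f$ depend only on $y$ in $\Omega_1$ and only on $z$ in $\Omega_2$. They depend on neither where $\operatorname{dist}(x,\Gamma)<\delta$.

For a scalar or Hilbert space valued function $\Phi$ on $Y\times Z$, let $\operatorname{rank}_\epsilon\Phi$ be the least $r$ such that
$$\sup_{y,z}\Big\|\Phi(y,z)-\sum_{k=1}^r\phi_k(y)v_k(z)\Big\|\le\epsilon$$
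with scalar functions $\phi_k$. We call $\phi(y)v(z)$ a *product*. Throughout, $\epsilon=e^{-L}$ with $L\ge1$.

**Lemma 3.4 (Polynomial Approximation of the Inverse).** *Let $\|G\|\le C$, and let $\|Gx\|\ge c\|x\|$ for $x\perp\ker G$. For such an $x$ put*
$$\mathsf G=\begin{pmatrix}0&G\\G^*&0\end{pmatrix},\qquad\mathsf b=\begin{pmatrix}Gx\\0\end{pmatrix}.$$
*There is a polynomial $\pi$, depending only on $c$, $C$ and $L$, with $\|\pi(\mathsf G)\mathsf b-(0,x)\|\le e^{-L}\|x\|$. Its degree is $O(L)$, and the moduli of its coefficients sum to at most $e^{O(L)}$.*

*Proof.* Take $\pi(t)=\tau t\sum_{i<k}(1-\tau t^2)^i$ with $\tau=C^{-2}$. The error equals $\|(I-\tau G^*G)^kx\|\le(1-\tau c^2)^k\|x\|$. ∎

It therefore suffices to approximate the powers $\mathsf G^k\mathsf b$ with $k\le CL$ to accuracy $e^{-C'L}$, for a large constant $C'$.

## 4. Theoretical Rank Bounds

In this section a cut is fixed.

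### 4.1. Materials That Touch

**Lemma 4.1 (Rank Bound Without a Gap).** *For every $\delta\ge0$ we have $\operatorname{rank}_\epsilon(U|_{\Omega_2})\le e^{CL}$.*

*Proof.* Put $G=\tilde\Psi^*A\Psi$. By (M3) and (3.1), Lemma 3.4 applies, with $U=\Psi x$ and $Gx=\tilde\Psi^*f$. The matrix $\mathsf G$ is indexed by the test and trial indices together. Let $\Psi$ act as zero on the test indices.

We show for all $k,J\in\mathbb N_0$ that $1_{\Omega_2}\Psi\mathsf G^k\mathsf b$ is within $C^{k+1}2^{-J/4}$ of a sum of $C^{k+1}2^{(d+1)J}$ products. The lemma follows by taking for $J$ a large multiple of $L$.

*Step 1: Decay between depths.* Let $c_\lambda$ be the center of $B_\lambda$. The *depth* of $\lambda$ is the integer $j\ge0$ with
$$2^{-j-1}<\min\{1,\ 2^{-|\lambda|}+\operatorname{dist}(c_\lambda,\Gamma)\}\le2^{-j}.$$
Let $\Pi_j$ be the projection onto the indices of depth $j$. For $j\ge1$, their balls lie in $N_j=\{\operatorname{dist}(\cdot,\Gamma)\le(1+C_0)2^{-j}\}$. We claim that
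$$\|\Pi_j\mathsf b\|\le C2^{-j/2},\qquad\|\Pi_{j'}\mathsf G\Pi_j\|\le C2^{-|j-j'|/2}.\tag{4.1}$$
The first bound holds because $f$ is bounded and $|N_j|\le C2^{-j}$.

For the second, symmetry and boundedness of $\mathsf G$ let us assume $j'\ge j+C$. An index of depth $j$ whose ball meets $N_{j'}$ then has $j\le|\lambda|\le j+C$. These balls have bounded overlap, and $|B_\lambda\cap N_{j'}|\le C2^{-j(d-1)}2^{-j'}$. By (M2),
$$\|1_{N_{j'}}\Psi\Pi_jx\|^2\le C2^{j-j'}\|x\|^2.$$
The same holds for $\tilde\Psi$, and (4.1) follows.

*Step 2: Truncation.* Write
$$\mathsf G^k\mathsf b=\sum_{j_0,\dots,j_k}\Pi_{j_k}\mathsf G\cdots\mathsf G\Pi_{j_0}\mathsf b,\qquad V:=j_0+\sum_{i=1}^k|j_i-j_{i-1}|.$$
A term has norm at most $C^{k+1}2^{-V/2}$, and the sum of $2^{-V/4}$ over all sequences is at most $C^{k+1}$. Dropping the terms with $V>J$ thus causes an error of at most $C^{k+1}2^{-J/4}$. At most $C^{k+1}2^{J/4}$ sequences remain.

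*Step 3: Blocks.* Call $\lambda$ an *interface index* if $B_\lambda$ meets $\Gamma$. For any other index, $B_\lambda\cap\Omega$ lies in $\Omega_1$ or in $\Omega_2$, and this defines its *side*. Each interface index forms a block by itself. The other indices are grouped by side, by depth $j$ and, if $j\ge1$, by the dyadic cube of side length $2^{-j}$ that contains $c_\lambda$.

Level and depth of an interface index differ by at most $C$. Hence there are at most $C2^{dj}$ blocks of depth $j$. The balls of a block of depth $j\ge1$ lie in a common ball of radius $C2^{-j}$. So $\mathsf G$ couples any block of depth $j$ to at most $C2^{d|j-j'|}$ blocks of depth $j'$.

Split every $\Pi_{j_i}$ into its blocks. Also write $\mathsf G=\mathsf G_1(y)+\mathsf G_2(z)$ and $\mathsf b=\mathsf b_1(y)+\mathsf b_2(z)$, by integrating over $\Omega_1$ and $\Omega_2$ separately. Each remaining sequence then gives at most $C^{k+1}2^{dJ}$ nonzero terms.

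*Step 4: Separation.* The rows and columns of $\mathsf G_1$ and the entries of $\mathsf b_1$ vanish on side 2, and vice versa. In a nonzero term, the subscript can therefore change only at an interface block. The projection onto such a block has rank one. So the term consists of scalar factors, each depending on $y$ alone or on $z$ alone, and of a final vector.

If the last block is on side 1, then $1_{\Omega_2}\Psi$ annihilates this vector. If it is on side 2, the vector depends only on $z$. If it is an interface block, the vector can be taken to be a fixed unit vector. In each case the contribution is a product. ∎

### 4.2. The Coupling Through a Gap

Let $\delta>0$ and $D_i=\{x\in\Omega_i:\operatorname{dist}(x,\Gamma)\ge\delta\}$. Fix one member of the family, with data $A_0,f_0$ and solution operator $\mathcal S_0$. It plays the role of the preconditioner in [21].

**Lemma 4.2 (Singular Values Across a Gap).** *The singular values of $1_{\Omega_2}\mathcal S_01_{D_1}$ and of $1_{\Omega_1}\mathcal S_01_{D_2}$ satisfy*
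$$s_j\le C\exp\big(-c\,\delta\,j^{1/(d-1)}\big).$$

*Proof.* By symmetry we treat the first operator. Put $\varrho=\operatorname{dist}(\cdot,\Gamma)$ on $\Omega_1$ and $\varrho=0$ on $\Omega_2$. This function is 1-Lipschitz. The *range* $[\varrho_\lambda^-,\varrho_\lambda^+]$ of a trial or test index is the smallest closed interval that contains $\varrho(B_\lambda\cap\Omega)$.

For $g$ supported in $D_1$, let $U=\mathcal S_0g$ and $x=\Theta U$. The quadratic forms
$$Q_t(g)=\sum_{\varrho_\lambda^+\le t}|x_\lambda|^2$$
increase with $t$. Divide $[\delta/2,\delta]$ into $k$ intervals of length $w=\delta/(2k)$. Put $\eta=w/(7N_0)$, where the integer $N_0$ is fixed below. Call an index *wide* if its range is longer than $\eta$.

*Step 1: One interval.* Divide one of the intervals, $[t,t+w]$, into $N_0$ equal parts. For each of their midpoints $\tau$ put
$$U_\tau=\sum_{\varrho_\lambda^-\le\tau}x_\lambda\psi_\lambda.$$
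Then $U_\tau=U$ on $\{\varrho\le\tau\}$. For all these $\tau$, and for all wide trial indices $\lambda$ and wide test indices $\mu$ whose ranges meet $[t,t+w]$, impose on $g$ the linear conditions
$$x_\lambda=0,\qquad\langle A_0U_\tau,\tilde\psi_\mu\rangle=0.\tag{4.2}$$

Under these conditions, $U_\tau=0$ on $\{\varrho>\tau+\eta\}$. The number $\langle A_0U_\tau,\tilde\psi_\mu\rangle$ vanishes if $\varrho_\mu^+\le\tau$, because it then equals $\langle g,\tilde\psi_\mu\rangle$. It also vanishes if $\varrho_\mu^->\tau+\eta$, and by (4.2) for all other wide $\mu$.

The remaining $\tilde\psi_\mu$ are supported in $\{|\varrho-\tau|\le2\eta\}$. On this set, $U_\tau$ involves only indices with $\tau-2\eta\le\varrho_\lambda^+\le\tau+3\eta$. By (3.1),
$$\|U_\tau\|^2\le C(Q_{\tau+3\eta}-Q_{\tau-3\eta}).$$
If $\varrho_\lambda^+\le t$, then $x_\lambda=(\Theta U_\tau)_\lambda$ by (M3). Hence $Q_t\le C\|U_\tau\|^2$. Summing over $\tau$ gives $N_0Q_t\le CQ_{t+w}$, with $C$ independent of $N_0$. Fix $N_0\ge4C$. Then (4.2) implies
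$$Q_t\le\tfrac14Q_{t+w}.\tag{4.3}$$

*Step 2: The number of conditions.* A wide index of level $i$ has $2^{-i}\ge cw$. If its range meets $[\delta/2,\delta]$, its ball comes within distance $\delta$ of $\Gamma$. There are at most $C2^{id}\max\{\delta,2^{-i}\}$ such indices, and each range meets at most $\min\{k,C2^{-i}/w\}$ of the intervals.

Level $i$ therefore contributes at most $Ck2^{i(d-1)}$ conditions, and all levels contribute at most $Ckw^{1-d}$. So at least half of the intervals need at most $n:=\lceil Cw^{1-d}\rceil$ conditions.

After enlarging this constant, there are also at most $n$ trial indices whose ball meets $\Omega_2$ and which have $\varrho_\lambda^+>\delta/2$. Indeed, these balls meet $\Gamma$ and have radius at least $\delta/4$. If the corresponding $x_\lambda$ vanish, then $\|1_{\Omega_2}U\|^2\le CQ_{\delta/2}$.

*Step 3: Determinants.* Suppose that $\|1_{\Omega_2}U\|\ge s\|g\|$ on a space of dimension $3n$, where $s>0$. On a subspace of dimension $2n$ we then have
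$$cs^2\|g\|^2\le Q_{\delta/2}\le Q_\delta\le C\|g\|^2.$$
There, all eigenvalues of $Q_t$ relative to $Q_{t+w}$ are at most 1. For at least $k/2$ intervals, (4.3) shows that $n$ of them are at most $1/4$. Hence
$$(cs^2)^{2n}\le\frac{\det Q_{\delta/2}}{\det Q_\delta}\le4^{-nk/2}.$$
By the max-min principle, $s_{3n}\le C2^{-k/4}$. Since $n\le C(k/\delta)^{d-1}$ and $k$ is arbitrary, the claim follows. ∎

### 4.3. Entries of a Resolvent

A term of the Neumann series may cross the gap about $L$ times. Treating every sequence of crossings separately would again cost $e^{CL}$ products. The next lemma shows that the order of the crossings need not be recorded.

**Lemma 4.3 (Rank of a Resolvent).** *Let $B(y,z)\in\mathbb C^{n\times n}$ satisfy $\|B\|\le1$. Suppose that, after fixed permutations of its rows and of its columns, $B=B_1(y)\oplus B_2(z)$ with possibly rectangular blocks. Let $\Sigma=\operatorname{diag}(\sigma_j)$, where*
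$$0\le\sigma_j\le\exp\big(-(j/S)^{1/(d-1)}\big),\qquad S\ge1.$$
*Then every entry of $(I-\Sigma B)^{-1}$ has $\epsilon$-rank at most $\exp\big(CS+CS^{1/d}L^{1-1/d}\big)$ over $\mathbb C$.*

*Proof.* By Cramer's rule, an entry is a cofactor divided by $\det(I-\Sigma B)$.

Expand the cofactor by multilinearity in the rows. This gives $\sum_{\mathcal I}\big(\prod_{i\in\mathcal I}\sigma_i\big)a_{\mathcal I}$, where $\mathcal I\subset\{1,\dots,n\}$ and $a_{\mathcal I}$ is zero or, up to sign, a minor of $B$. Such a minor has modulus at most 1. By the block structure it is zero or a product.

MacMahon's master theorem [15] states that
$$\frac1{\det(I-\Sigma B)}=\sum_{\nu\in\mathbb N_0^n}\sigma^\nu b_\nu,\qquad b_\nu=\text{coefficient of }t^\nu\text{ in }\prod_i(Bt)_i^{\nu_i}.$$
The number $b_\nu$ is a diagonal entry of a symmetric tensor power of $B$ in an orthonormal basis. So $|b_\nu|\le1$, and the series converges. The rows of $B_1$ and those of $B_2$ involve disjoint sets of the variables $t_j$. Hence $b_\nu$ is a product as well.

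The entry is thus a sum of products of modulus at most 1, with weights $w_{\mathcal I\nu}=\sigma^\nu\prod_{i\in\mathcal I}\sigma_i$. For $\beta>0$,
$$\log\sum_{\mathcal I,\nu}w_{\mathcal I\nu}^\beta=\sum_j\log\frac{1+\sigma_j^\beta}{1-\sigma_j^\beta}\le\int_0^\infty\log\coth\Big(\frac\beta2\Big(\frac tS\Big)^{1/(d-1)}\Big)dt=CS\beta^{1-d}.$$

Keep the terms with $w_{\mathcal I\nu}\ge e^{-E}$. Taking $\beta=1/2$ shows that the other weights sum to at most $e^{-E/2+CS}$. This is at most $\epsilon$ for $E=2L+2CS$. The number of terms kept is at most $\exp(\beta E+CS\beta^{1-d})$ for every $\beta>0$. Choose $\beta=(S/E)^{1/d}$. ∎

### 4.4. The Rank of a Cut

**Theorem 4.4 (Rank Bound).** *Consider a uniformly stable family (2.2) on multilevel spaces and a cut with gap $\delta\in[0,1]$. Then*
$$\operatorname{rank}_\epsilon(U|_{\Omega_2})\le\exp\Big(C\min\big\{L,(L/\delta)^{1-1/d}\big\}\Big),$$
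*where the minimum is $L$ for $\delta=0$. The same bound holds for every output $\langle g,U\rangle$ with $g\in H$, $\|g\|\le1$. The constant depends only on $d$ and $C_0$.*

*Proof.* An output is the sum of its parts on $\Omega_1$ and $\Omega_2$, and the two sides play symmetric roles. So it suffices to prove the first claim. By Lemma 4.1 we may assume that $\delta>0$ and $\delta^{1-d}\le L$.

*Step 1: An equation outside the gap.* Put $q=A-A_0$ and $\xi=f-f_0-qU$. Both are supported in $D=D_1\cup D_2$. We have $U=\mathcal S_0(f_0+\xi)$ and
$$G\xi=f-f_0-q\mathcal S_0f_0,\qquad G:=I+q\mathcal S_0\ \text{ on }L^2(D)^K.$$
The identities $\mathcal S_0-\mathcal S=\mathcal S_0q\mathcal S=\mathcal Sq\mathcal S_0$ give $G^{-1}=I-q\mathcal S$. So Lemma 3.4 applies with $x=\xi$.

The operator $\mathsf G$ acts on $\mathsf H_1\oplus\mathsf H_2$, where $\mathsf H_i$ consists of two copies of $L^2(D_i)^K$. Call a vector or a block diagonal operator *split* if its first block depends only on $y$ and its second only on $z$. The vector $\mathsf b$ is split. Moreover,
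$$\mathsf G=\mathsf D+\mathsf Q\mathsf K\mathsf Q^*,\qquad\mathsf Q=\begin{pmatrix}q&0\\0&I\end{pmatrix},\qquad\mathsf K=\begin{pmatrix}0&K_0\\K_0^*&0\end{pmatrix},$$
where $K_0=1_{D_1}\mathcal S_01_{D_2}+1_{D_2}\mathcal S_01_{D_1}$. The operators $\mathsf D$ and $\mathsf Q$ are split and bounded by $C$.

*Step 2: Reduction to resolvents.* Fix a small constant $\zeta_0>0$. For $N>k$,
$$\frac1N\sum_{\zeta^N=\zeta_0^N}\zeta^{-k}(I-\zeta\mathsf G)^{-1}=\sum_{i\ge0}\zeta_0^{iN}\mathsf G^{k+iN}=\mathsf G^k+O(C^k2^{-N}).$$
It is therefore enough to approximate $(I-\zeta\mathsf G)^{-1}\mathsf b$ for $O(L)$ values with $|\zeta|=\zeta_0$, to an accuracy $\epsilon'=e^{-C'L}$.

*Step 3: Separation.* The operator $\mathsf K$ is fixed and exchanges $\mathsf H_1$ and $\mathsf H_2$. So each of its singular vectors can be chosen in $\mathsf H_1$ or in $\mathsf H_2$. By Lemma 4.2, its singular values are $C_1\sigma_j$, where $\sigma_j$ is as in Lemma 4.3 with $S=C\delta^{1-d}$.

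Replace $\mathsf K$ by its truncated singular value decomposition $C_1E_1\Sigma E_2^*$ with $n=O(SL^{d-1})$ terms. This changes the resolvent by at most $\epsilon'$. With the split operator $\mathsf R=(I-\zeta\mathsf D)^{-1}$, the new resolvent is
$$\mathsf R+\zeta C_1\mathsf R\mathsf QE_1(I-\Sigma B)^{-1}\Sigma E_2^*\mathsf Q^*\mathsf R,\qquad B=\zeta C_1E_2^*\mathsf Q^*\mathsf R\mathsf QE_1.$$
For small $\zeta_0$, the matrix $B$ satisfies the assumptions of Lemma 4.3. Each column of $\mathsf R\mathsf QE_1$ either lies in $\mathsf H_1$ and depends only on $y$, or lies in $\mathsf H_2$ and depends only on $z$. Each entry of $E_2^*\mathsf Q^*\mathsf R\mathsf b$ depends on only one of the two variables.

Apply Lemma 4.3 with accuracy $\epsilon'/n$ to all $n^2$ entries, and recall that $S\le CL$. It follows that $\xi$ is approximated to accuracy $c\epsilon$ by $\exp(C(L/\delta)^{1-1/d})$ terms of two kinds. These are $\phi(y)v(z)$ with $v$ supported in $D_2$, and $\chi(z)w(y)$ with $w$ supported in $D_1$.

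*Step 4: Return to $U$.* Apply $1_{\Omega_2}\mathcal S_0$. Terms of the first kind remain products. By Lemma 4.2, the operator $1_{\Omega_2}\mathcal S_01_{D_1}$ is within $\epsilon'$ of a fixed operator of rank $O(n)$. That operator turns each term of the second kind into $O(n)$ products. Finally, add $1_{\Omega_2}\mathcal S_0f_0$ and take real parts, which at most doubles the rank. ∎

## 5. Sharpness of the Rank Bounds

Let $\Omega=(0,1)^{d-1}\times(-1,1)$, cut along $x_d=0$. Put $u_0=\prod_{i=1}^d\sin(\pi x_i)$ and consider
$$-\nabla\cdot\big((1+q)\nabla u\big)=-\Delta u_0,\qquad u\in H_0^1(\Omega),\tag{5.1}$$
with the output $\Phi=\langle\nabla u_0,\nabla u\rangle$. The function $q$ will be constant on finitely many disjoint balls and zero elsewhere. Its values on the upper balls form $y$, and those on the lower balls form $z$. They are independent and uniformly distributed in $[-\frac12,\frac12]$.

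We use the two-constants theorem [19] in the following form. Let $g$ be holomorphic with $|g|\le e^a$ in a bounded domain, and let $|g(t_0)|\ge e^{-a}$. Let $I$ be a segment in the domain whose harmonic measure at $t_0$, in the domain slit along $I$, is at least $\theta$. Then
$$\max_I|g|\ge e^{-2a/\theta}.\tag{5.2}$$

**Theorem 5.1 (Lower Rank Bound).** *There are $c,L_0>0$, depending only on $d$, such that the following holds for $0\le\delta\le1/8$ and $L\ge L_0$. There are an integer $n$ with*
$$c\min\{L,(L/\delta)^{1-1/d}\}\le n\le L$$
*and $2n$ balls in each of $\{x_d>\delta\}$ and $\{x_d<-\delta\}$, such that every approximation of $\Phi(y,z)$ with root mean square error at most $e^{-L}$ needs more than $2^{n-1}$ products.*

*Proof.* Let $N_1$ be a large integer, $h=1/(2N_1)$ and $n=N_1^{d-1}$. Choose a cubic grid $c_1,\dots,c_n$ of spacing $h$ in $[\frac14,\frac34]^{d-1}\times\{0\}$. For $a\in\{1,2\}$, let $\hat B_a^\pm$ be the ball with center $\pm ae_d$ and radius $1/4$. We use the balls
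$$B_{ia}^\pm=c_i\pm te_d+sh\hat B_a^\pm,$$
where a small $s>0$ and a shift $t\ge0$ are still to be chosen. The values of $q$ on $B_{ia}^+$ and $B_{ia}^-$ are $y_{ia}$ and $z_{ia}$.

Let $P$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$, and let $g_0=\nabla u_0$. The Neumann series gives
$$\Phi=\|g_0\|^2+\sum_{k\ge1}(-1)^k\langle g_0,q(Pq)^{k-1}g_0\rangle.\tag{5.3}$$
For $\alpha,\beta\in\{1,2\}^n$, let $X_{\alpha\beta}(s,t)$ be the coefficient of $\prod_iy_{i\alpha_i}z_{i\beta_i}$ in this series. We bound the determinant of the $2^n\times2^n$ matrix $X$ from below.

*Step 1: Small clusters.* Let $t=0$. Off the diagonal, $P$ has the kernel $\mathcal K=\nabla_x\nabla_{x'}\mathcal G$, where $\mathcal G$ is the Dirichlet Green's function. Write $\mathcal K=\mathcal K_0(x-x')+\mathcal K_1(x,x')$. Here $-\mathcal K_0$ is the Hessian of the fundamental solution, and $\mathcal K_1$ is real analytic in $\Omega\times\Omega$. Then
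$$X_{\alpha\beta}(s,0)=\sum\int g_0(x^1)^T\mathcal K(x^1,x^2)\cdots\mathcal K(x^{2n-1},x^{2n})\,g_0(x^{2n})\,dx^1\cdots dx^{2n}.$$
The sum runs over all orderings of the $2n$ selected balls, and $x^l$ ranges over the $l$th ball.

Substitute $x=c_i+sh\xi$ in the cluster around $c_i$. One factor $(sh)^d$ remains in front, and each kernel is multiplied by $(sh)^d$. A step within a cluster contributes $\mathcal K_0(\xi-\xi')+(sh)^d\mathcal K_1$. A step from cluster $i$ to cluster $j\ne i$ contributes
$$s^d\cdot h^d\mathcal K(c_i+sh\xi,\ c_j+sh\xi').$$
For a small constant $s_0$, both expressions are holomorphic in $|s|<2s_0$. There, the first is bounded by $C$, and in the second $|h^d\mathcal K|\le C(h/|c_i-c_j|)^d$. The sum of the latter bounds over $j$ is at most $C$, because the grid has dimension $d-1$.

Every ordering has at least $n-1$ steps between clusters. Hence $\hat X(s)=h^{-d}s^{-dn}X(s,0)$ is holomorphic in this disc. Bounding the sum over orderings by the sum over all walks shows that its entries are at most $C^n$ in modulus.

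At $s=0$, only the orderings that visit the two balls of every cluster consecutively survive. By the mean value property, cluster $i$ then contributes the matrix $2|\hat B_1^+|^2\mathcal K_0((\alpha_i+\beta_i)e_d)$. It multiplies $e_d$ by $\gamma(\alpha_i+\beta_i)^{-d}$, with a constant $\gamma\ne0$.

The vector $g_0(c_i)$ is a multiple of $e_d$ with factor at least $c$. By mirror symmetry, $\mathcal K(c_i,c_j)e_d=k_{ij}e_d$. The number $2k_{ij}$ is the mixed normal derivative of the Green's function of the upper half of $\Omega$, so $k_{ij}\ge0$. For neighboring grid points,
$$h^dk_{ij}=e_d^T\mathcal K_0(e_1)e_d+O(h^d)\ge c.$$
The grid has a path through all its points that moves only between neighbors. Therefore
$$\hat X(0)=\Xi\,\gamma^n\begin{pmatrix}2^{-d}&3^{-d}\\3^{-d}&4^{-d}\end{pmatrix}^{\otimes n}\qquad\text{with a scalar }\Xi\ge c^n.$$
The $2\times2$ matrix is nonsingular, so $|\det\hat X(0)|\ge\exp(-Cn2^n)$. On the whole disc, $|\det\hat X|\le\exp(Cn2^n)$. By (5.2), there is an $s\in[s_0/2,s_0]$ with
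$$|\det X(s,0)|\ge\exp(-Cn2^n).\tag{5.4}$$
Here we also used $h^ds^{dn}\ge e^{-Cn}$. We fix this $s$.

*Step 2: Opening the gap.* Put $\eta=sh/2$. At $t=0$, all balls lie in the slabs $\eta<\pm x_d<1/8$. If $\delta\le\eta$, we keep $t=0$.

Otherwise, shift the two slabs by $\pm te_d$. Restrict $P$ and $g_0$ to the shifted slabs, and let $P_t$ and $g_t$ be their pullbacks to the original slabs. We claim that both extend holomorphically, with norm at most $C$, to the rectangle
$$-\eta<\operatorname{Re}t<\tfrac12,\qquad|\operatorname{Im}t|<1.$$
For $g_t$ this is clear. For $P_t$, expand in sine functions of $x_1,\dots,x_{d-1}$. A mode of frequency $\omega\ge\pi$ has the Green's function
$$\frac{e^{-\omega|x_d-x_d'|}-e^{-\omega(2-x_d-x_d')}-e^{-\omega(2+x_d+x_d')}+e^{-\omega(4-|x_d-x_d'|)}}{2\omega(1-e^{-4\omega})}.$$

For each pair of slabs, every exponential that changes with $t$ is a product of two factors $e^{-\omega\ell}$, one in each variable. Here $\ell$ is one of $|x_d|+t$, $1\pm(|x_d|+t)$ and $2-|x_d|-t$. These have positive real part in the rectangle, so each factor has $L^2$ norm at most $(2\omega)^{-1/2}$.

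The two gradients contribute $C\omega^2$. Thus each mode of $P_t-P_0$ has norm at most $C$. Gradients of different modes are orthogonal, and $\|P_0\|\le1$. This proves the claim.

Now let $q$ take independent random signs on the $2n$ selected balls. Then $X_{\alpha\beta}(s,t)$ is the expectation of the product of these signs times $\int g_t^Tq(P_tq)^{2n-1}g_t$. It is therefore holomorphic and bounded by $C^n$ in the rectangle.

The rectangle contains the right half disc of radius $4\delta$ about $-\eta$. In this half disc, the harmonic measure of $[\delta,2\delta]$ at $0$ is at least $c\eta/\delta$, by scaling and the Hopf lemma. So (5.2) and (5.4) provide a suitable $t\in[\delta,2\delta]$.

In both cases the balls now lie in $\{|x_d|>\delta\}$. With $\kappa=1+\delta/h$ we have
$$|\det X|\ge\exp(-Cn\kappa2^n),\qquad\|X\|\le C^n.$$
Consequently, the singular values of $X$ satisfy
$$s_{2^{n-1}+1}(X)\ge e^{-C_2n\kappa}.\tag{5.5}$$

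*Step 3: From coefficients to ranks.* Let $\Phi_r$ be a sum of $r$ products with root mean square error at most $\epsilon$. Restrict all $4n$ variables to $[-\frac1{200},\frac1{200}]$ and rescale them to $[-1,1]$. The root mean square error on this cube is at most $100^{2n}\epsilon$. By (5.3), $\Phi$ differs there from its Taylor polynomial of degree $N$ by at most $C200^{-N}$.

Let $N\ge2n$. For a function of $y$, let $\ell_\alpha$ be the coefficient of $\prod_iy_{i\alpha_i}$ in its orthogonal projection onto the polynomials of total degree at most $N$. This space has dimension at most $4^N$. The moduli of the coefficients of an orthonormal Legendre polynomial of total degree $j$ sum to at most $5^j$. Hence $\ell_\alpha$ has norm at most $10^N$ on $L^2$.

Applied to the Taylor polynomial, $\ell_\alpha\otimes\ell_\beta$ gives $200^{-2n}X_{\alpha\beta}$. Applied to $\Phi_r$, these functionals give a matrix of rank at most $r$. So $X$ is within spectral distance
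$$2^n200^{2n}\big(C2^{-N}+100^{N+2n}\epsilon\big)$$
of a matrix of rank at most $r$.

Take for $N$ a large multiple of $n\kappa$. If $L\ge C_3n\kappa$ with $C_3$ large, this distance is below the bound in (5.5), and so $r>2^{n-1}$. Finally, choose the largest $N_1$ with
$$C_3n\kappa=C_3\big(N_1^{d-1}+2\delta N_1^d\big)\le L.$$
It is large if $L_0$ is large, and $n=N_1^{d-1}$ satisfies the stated inequalities. ∎

A uniform approximation of the continuous function $\Phi$, evaluated on a fine grid, gives a measurable one with the same rank and at most twice the error. Theorems 4.4 and 5.1 therefore prove (1.1).

## 6. The Low-rank Method

### 6.1. Tensor Format

Let $\Omega$ be divided into cells $T_1,\dots,T_p$, $p\ge2$. Let $A$ and $f$ on $T_i$ be affine functions of $y_i\in[-1,1]^{k_0}$. Their dependence on $x$ is arbitrary, so a cell may contain an inclusion of any shape. Constants may now also depend on $k_0$. We consider two geometries.

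- **(a) Bisection.** A box of diameter at most $C_0$ that contains $\Omega$ is bisected recursively by hyperplanes. The cells are the parts of $\Omega$ in the final pieces, and the dimension tree is the tree of bisections. This includes all Cartesian block partitions.
- **(b) Channel.** We have $\Omega\subset(0,1)^{d-1}\times(0,p)$, and $T_i$ is the part with $i-1<x_d\le i$. We use the tensor train format, with nodes $\{1,\dots,k\}$.

In both cases the spatial mode is attached above the node $\{1,\dots,p\}$. Choose any $m$ samples for each $y_i$. Errors are measured by the root mean square over all $m^p$ combinations, which is a scaled Frobenius norm.

**Theorem 6.1 (Ranks of the Solution Tensor).** *For a uniformly stable family on multilevel spaces, the solution tensor has an approximation with error at most $\epsilon$ and with all ranks at most*
$$r=(p/\epsilon)^C\ \text{ in case (a)},\qquad r=p\exp\big(C\log^{1-1/d}(p/\epsilon)\big)\ \text{ in case (b)}.$$
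*For a normalized linear output, the factor $p$ in (b) can be omitted. The constant depends only on $d$, $C_0$ and $k_0$.*

*Proof.* By a Neumann series, $U$ is holomorphic and bounded in a fixed complex neighborhood of the parameter cube of any four cells. Chebyshev interpolation in these parameters reaches accuracy $\epsilon/p^2$ with $(C\log(p/\epsilon))^{4k_0}$ nodes, and its Lebesgue constant obeys the same bound. The Lagrange polynomials are products of univariate ones. So we may *freeze* the parameters of up to four cells at the cost of a polylogarithmic factor in rank and accuracy.

Fix a node $\alpha\subset\{1,\dots,p\}$ and a cell $T_i$. We separate $(y_j)_{j\in\alpha}$ from the other variables in $U|_{T_i}$.

In case (a), freeze $T_i$ and let $\Omega_1$ be the union of the other cells of $\alpha$. For $\Gamma$ take the boundaries of the two convex polytopes that belong to $\alpha$ and to $i$. Boundaries of convex sets satisfy the covering condition of Definition 3.3 regardless of their shape. So Theorem 4.4 applies with $\delta=0$.

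In case (b), with $\alpha=\{1,\dots,k\}$, freeze the cells $i-1$, $i$, $i+1$ and $k$, as far as they exist. Let $\Omega_1$ be the union of the other cells of $\alpha$, enlarged by $1/2$ in the direction $x_d$. Then $T_i\subset\Omega_2$, and $\Gamma$ consists of at most three cross sections through the middle of frozen cells. So Theorem 4.4 applies with $\delta=1/2$. For an output, only cell $k$ has to be frozen, and no sum over $i$ is needed.

Sum over $i$ and project onto $\mathcal V$. For every node, this gives a uniform approximation of the stated rank with error at most $\epsilon/\sqrt{2p}$. By the hierarchical singular value decomposition [10], there is one tensor with all these ranks whose squared error is at most the sum of the squared best approximation errors at the nodes. There are at most $2p$ nodes. ∎

**Remark 6.2.** In case (b), a constant $C_0$ independent of $p$ is a real restriction. It excludes Stokes flow in a long channel with no-slip walls, where the inf-sup constant deteriorates with the length.

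### 6.2. A Truncated Iteration

Let $\dim\mathcal V=M<\infty$, and let $P_{\mathcal V}$ and $P_{\mathcal W}$ be the orthogonal projections onto the two spaces. Applying them means solving with a Gram matrix that does not depend on the parameters. Let $\mathcal T$ truncate the matricizations of the tree to rank $R$, one after the other, by singular value decompositions. Starting from $\hat U_0=0$, iterate
$$\hat U_{l+1}=\mathcal T\big(\hat U_l+\tau P_{\mathcal V}A^TP_{\mathcal W}(f-A\hat U_l)\big),\qquad\tau=C_0^{-2},\tag{6.1}$$
for all samples at once. The estimate for $\mathcal T$ below is of the type used in [14]. Successive thresholding of matricizations appears in [3].

**Corollary 6.3 (Cost of the Truncated Iteration).** *In the setting of Theorem 6.1, let $R=\lceil Cp^2r\rceil$ with $C$ large. Then (6.1) reaches the error $C\epsilon$ in $O(L)$ steps. For finite element spaces with sparse matrices, it needs $(p/\epsilon)^C$ solves with the two Gram matrices and $(M+m)(p/\epsilon)^C$ further operations in exact arithmetic.*

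*Proof.* Let $X$ be a matrix of rank at most $r$, and let $Y_R$ be the truncation of a matrix $Y$. In the Frobenius norm,
$$\|Y_R-X\|^2\le\|Y-X\|^2+2\langle Y-Y_R,X\rangle.$$
In the last term, $X$ may be replaced by its projection onto the orthogonal complement of the range of $Y_R$. This projection has rank at most $r$ and norm at most $\|Y_R-X\|$. Also $(R-r)s_{R+1}(Y)^2\le\|Y-X\|^2$. Hence
$$\|Y_R-X\|\le\Big(1+2\sqrt{r/(R-r)}\Big)\|Y-X\|.$$
A truncation can be realized by a projection on either side of its matricization. It therefore does not increase the other ranks of the tree.

Without $\mathcal T$, the map in (6.1) is a contraction with a factor $\theta<1$ that depends only on $C_0$. Let $e_l$ be the distance from $\hat U_l$ to the approximation of Theorem 6.1. For the stated $R$,
$$e_{l+1}\le\Big(1+2\sqrt{r/(R-r)}\Big)^{2p}(\theta e_l+2\epsilon)\le\frac{1+\theta}2e_l+C\epsilon.$$
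This proves the first claim.

Since the data are affine, one step applies a sum of $O(p^2)$ Kronecker products, and the ranks before truncation are $O(p^2R)$. Orthogonalization and truncation cost $(M+m)$ times a polynomial in $p$ and $R$ [3, 10]. ∎

## 7. Conclusions

For uniformly stable problems on multilevel spaces, the rank that separates two groups of materials is bounded in terms of the accuracy and the geometry of the cut. The number of parameters and the mesh size do not enter. With a fixed gap, the worst-case rank is $\exp(\Theta(L^{1/2}))$ in two dimensions and $\exp(\Theta(L^{2/3}))$ in three. Without a gap, it is a power of $1/\epsilon$. For bisection geometries with affine parameters, the cost of computing all parameter combinations is consequently polynomial in the number of materials.

The constants depend on the material contrast and on the stability constant, and we have not tried to make them small. The lower bound is proved for scalar diffusion, not for the Stokes–Lamé system itself, and it concerns a prescribed cut. The bounds for single cuts hold uniformly in the parameters, whereas Section 6 controls the root mean square error. We leave open whether a single hierarchical tensor with polynomial ranks can be accurate for every parameter combination.
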